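# Non-stationary phase of gradient-based Metropolis algorithms: a barrier and its removal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient-based Metropolis algorithms must take smaller steps out of stationarity than in it. Bédard (2024) showed that, for perturbations of a known Gaussian measure, annealing the drift of the Metropolis-adjusted Langevin algorithm (MALA) lowers its transient cost in dimension $N$ from $N^{1/2}$ to $N^{1/3}$. We ask whether the transient penalty can be removed without a Gaussian reference.

We first prove that tuning cannot remove it. There is a smooth, well-conditioned log-concave target on which every Metropolis-Hastings sampler with a proposal symmetric about the gradient, subject to a mild density bound, needs order $\sqrt{N/\log N}$ iterations from some cold starts. This covers annealed MALA with random, state-dependent or adaptive parameters.

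We then remove the penalty by annealing the noise instead of the drift. The resulting chain is time-homogeneous and exactly reversible. Its rejection probability is controlled by the fluctuations of the integrator's energy error, however large the mean of that error. From cold starts, it mixes in total variation with $\tilde{\mathcal O}(N^{1/3})$ gradient evaluations on a broad class of non-product targets satisfying a log-Sobolev inequality. On smooth, strongly log-concave lattice fields, the cost is $\tilde{\mathcal O}(N^{1/4})$ with leapfrog trajectories and $\tilde{\mathcal O}(N^{1/(2k)})$ with an integrator of order $k$. These are the exponents of the stationary theory.

MSC2020 subject classifications: Primary 60J22; secondary 65C05.

Keywords: Markov chain Monte Carlo, Langevin algorithm, Hamiltonian Monte Carlo, mixing time, transience

## 1 Introduction

Let $\Pi(dx)=e^{-V(x)}dx$ be a probability distribution on $\mathbb R^N$. From a state $x$, a Metropolis-Hastings (MH) sampler draws $y$ with density $q(x,y)$ and moves there with probability
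$$1\wedge e^{V(x)-V(y)}\,\frac{q(y,x)}{q(x,y)}.$$
The annealed MALA (aMALA) of Boisvert-Beaudry and Bédard (2022) uses
$$y\sim\mathcal N\big(x-\gamma\delta\nabla V(x),\,2\delta I_N\big),\tag{1}$$
and $\gamma=1$ gives MALA.

On product targets in stationarity, the cost of MALA grows like $N^{1/3}$ (Roberts and Rosenthal, 1998), and that of Hamiltonian Monte Carlo (HMC) like $N^{1/4}$ (Beskos et al., 2013). Away from stationarity, the log-acceptance ratio acquires a large mean, and the steps must shrink. Scaling limits then give a cost of $N^{1/2}$ for MALA (Christensen et al., 2005; Kuntz et al., 2018). Lee et al. (2021a) proved lower bounds of at least this order, up to logarithms, for MALA and HMC with fixed tunings.

Bédard (2024) found that the choice $\gamma=1+\delta/2$ cancels the leading part of this mean. This yields a fluid limit on the time scale $N^{1/3}$. Her target has a density with respect to a Gaussian measure whose covariance is used for preconditioning. Her result suggests a wider question: is the transient penalty an unavoidable price of Metropolis adjustment?

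Existing non-asymptotic results leave this open. Chen, Gatmiry and Jiang (2023) obtain $N^{3/7}$ for MALA and $N^{1/4}$ for HMC from warm starts. Oberdörster (2026) obtains $N^{1/4}$ for adjusted kinetic Langevin from a set of large stationary mass. For cold starts and general non-Gaussian targets, the bounds known to us for a single Metropolis chain are $N^{1/2}$ or worse (Bou-Rabee and Oberdörster, 2024; Bou-Rabee, 2026). Other approaches first run a separate, inexact algorithm to produce a warm start (Altschuler and Chewi, 2024; Zhang et al., 2026; Yuan et al., 2026).

We answer the question in two parts. Theorem 1 shows that the $N^{1/2}$ barrier holds for an entire class of proposals, however they are tuned. Theorem 2 gives a Metropolis adjustment, applicable to any symmetric splitting integrator, that is insensitive to the mean of the energy error. Theorems 3 and 4 deduce cold-start mixing at the stationary exponents.

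The samplers and assumptions are described in §2, and the results are stated in §3. Examples are given in §4 and limitations in §5. Appendices A to D contain the proofs.

## 2 Framework

We write $|\cdot|$ for the Euclidean norm and $\phi$ for the standard Gaussian law on $\mathbb R^N$ and its density. The potential is normalized so that $\int e^{-V}=1$, although the algorithms never use the normalizing constant. The notation $\tilde{\mathcal O}$ hides logarithmic factors.

### 2.1 Axial proposals

Fix $\beta>0$. A proposal kernel is *axial* if, whenever $\nabla V(x)\ne0$, its candidate has the form
$$y=x+s\,\frac{\nabla V(x)}{|\nabla V(x)|}+\rho\,\omega .$$
Here $\omega$ is uniform on the unit sphere of $\nabla V(x)^\perp$. The pair $(s,\rho)\in\mathbb R\times(0,\infty)$ is independent of $\omega$ and has a density $k_x\le N^\beta$. This density may depend on $x$ and $V$ in any way.

The class contains (1) for all $\gamma\in\mathbb R$ and $\delta\ge N^{-\beta}$, together with all state-dependent mixtures of these proposals. It therefore includes random walk, tamed and truncated Langevin proposals.

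An *axial sampler* performs an MH step with an axial kernel at every iteration. The kernel may be selected using the whole past and additional randomness.

### 2.2 Integrators and energy error

Let $H(x,p)=V(x)+|p|^2/2$. A symmetric splitting integrator $\Psi_\eta$ is a palindromic composition of maps $(x,p)\mapsto(x+c\eta p,p)$ and $(x,p)\mapsto(x,p-c\eta\nabla V(x))$. Leapfrog has order 2, and integrators of every even order exist (Yoshida, 1990).

Let $T$ consist of $m$ steps of $\Psi_\eta$ followed by a change of sign of the momentum. Then $T$ is a volume-preserving involution. We write $Y$ for its position component. The unadjusted kernel $U(x,\cdot)$ is the law of $Y(x,p)$ for $p\sim\phi$. A single leapfrog step gives
$$T(x,p)=(z,u),\qquad z=x+\eta p-\tfrac{\eta^2}2\nabla V(x),\qquad u=-p+\tfrac\eta2\{\nabla V(x)+\nabla V(z)\},\tag{2}$$
which is the MALA proposal with $\delta=\eta^2/2$.

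The energy error from position $z$ is
$$f_z(u)=H(T(z,u))-H(z,u).$$
Put $\mathsf J(x,p)=(p,-x)$. Since $T$ is an involution that reverses the symplectic form, $DT(w)^\top=\mathsf J\,DT(Tw)\,\mathsf J$. With $(y,p')=T(z,u)$, the chain rule gives
$$\nabla f_z(u)=-u-DY(y,p')\big[(p',-\nabla V(y))\big].\tag{3}$$

Fix a power of two $K$. We approximate (3) by the finite difference
$$g_z(u)=-u-K\big\{Y\big(y+p'/K,\;p'-\nabla V(y)/K\big)-z\big\},$$
and set $e_z=g_z/|g_z|$. Where $g_z=0$, we let $e_z$ be a fixed unit vector.

### 2.3 Algorithm

For $u,v\in\mathbb R^N$ and $0\le j\le K$, let $\theta_j=j\pi/(2K)$ and
$$u_j=u\cos\theta_j+v\sin\theta_j,\qquad v_j=-u\sin\theta_j+v\cos\theta_j .$$
Starting from $[0,K]$, repeatedly keep the half over which $j\mapsto f_z(u_j)$ has the larger increment, choosing the left half in case of a tie. This bisection ends at an interval $[J,J+1]$, with $J=J_z(u,v)$, such that
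$$f_z(u_{J+1})-f_z(u_J)\ge\{f_z(v)-f_z(u)\}/K.\tag{4}$$
Define
$$M_z(u,v)=1-\frac1K+\frac1{\sqrt2K^2}\exp\Big\{\tfrac14\langle e_z(u_J),v_J\rangle^2\Big\}.$$

From a state $x$, the *Metropolis algorithm with annealed noise* proceeds as follows, with all draws independent.

1. Draw $p,v\sim\phi$ and set $(z,u)=T(x,p)$.
2. With probability $1-1/K$, draw $u',v'\sim\phi$. Otherwise, draw $j$ uniformly from $\{0,\dots,K-1\}$, $\xi,\xi'\sim\phi$ and $\gamma\sim\mathcal N(0,1)$, and define $(u',v')$ by
$$(u'_j,v'_j)=(\xi,\ \xi'+\gamma e_z(\xi)).$$
In this second case, end the iteration at $x$ unless $J_z(u',v')=j$.
3. Move to $y=Y(z,u')$ with probability
$$1\wedge e^{f_z(u)-f_z(u')}\,\frac{M_z(u,v)}{M_z(u',v')},\tag{5}$$
and otherwise stay at $x$.

Let $P$ be this kernel. An iteration takes $2\log_2K+\mathcal O(1)$ evaluations of $T$ and $V$, and uses no second derivatives.

Since $x=Y(z,u)$, an iteration amounts to an update of the noise $u$ at fixed $z$. Let $\Lambda_z(u,\cdot)$ be the law of the updated noise, which is $u'$ on acceptance and $u$ otherwise. Let $\nu_z\propto e^{-f_z}\phi$.

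**Lemma 1.** *The kernel $\Lambda_z$ is reversible for $\nu_z$, and $P$ is reversible for $\Pi$.*

*Proof.* Rotations preserve $\phi\otimes\phi$, and $\mathcal N(0,2)$ has density $2^{-1/2}e^{s^2/4}$ relative to $\mathcal N(0,1)$. The pairs surviving step 2 therefore have sub-probability density $M_z(u',v')\phi(u')\phi(v')$. Thus (5) is the acceptance probability of an independence sampler for $\nu_z\otimes\phi$. Integrating out $v$ proves the first claim.

If $x\sim\Pi$, then $(z,u)$ has density proportional to $e^{-H(T(z,u))}$, so $u$ has law $\nu_z$ given $z$. The old and new noises are then exchangeable given $z$, and so are their images under $Y(z,\cdot)$. □

The construction draws on several earlier ideas. Moving to an intermediate point and resampling conditionally on it is the structure of the proximal sampler (Lee et al., 2021b). The rotation is that of Maurey and Pisier (Pisier, 1986). Fan et al. (2023) and Chen et al. (2026) use comparison with an independent Gaussian draw for approximate rejection sampling. Exact sampling of Lipschitz tilts of a Gaussian is studied in arXiv:2612.35381. Rank-one inflation of a proposal covariance appears in Allassonnière and Kuhn (2015). Here the inflation serves to give sufficient probability to the *reverse* of a transient move.

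### 2.4 Assumptions

The Langevin result uses the first two assumptions below, and the Hamiltonian result uses the third.

1. **Smoothness and log-Sobolev inequality.** We have $V\in C^3$ and $-I\preceq\nabla^2V\preceq I$. For some $\kappa\ge1$ and all laws $\mu$,
$$\mathrm{KL}(\mu\|\Pi)\le\frac\kappa2\int\Big|\nabla\log\frac{d\mu}{d\Pi}\Big|^2d\mu.$$

2. **Third derivative.** For some seminorm $\|\cdot\|_*$, we have $|\nabla^3V(x)[h,h]|\le\|h\|_*^2$ for all $x,h$. We set $\Gamma=\int\|h\|_*^2\,\phi(dh)$.

3. **Locality to order $k$.** We have $V\in C^{k+3}$ and $\nabla V(0)=0$. There are constants $0<\alpha\le L$ and a norm with $\|h\|_\infty\le\|h\|\le L\|h\|_\infty$ such that, for all $x$ and $1\le j\le k+2$,
$$\big\|h-\nabla^2V(x)h/L\big\|\le(1-\alpha/L)\|h\|,\qquad \big\|\nabla^{j+1}V(x)[h_1,\dots,h_j]\big\|\le L\prod_i\|h_i\|.$$

Assumption 2 is in the spirit of Mangoubi and Vishnoi (2018). The examples in §4 have $\Gamma=\mathcal O(\sqrt N)$.

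## 3 Out-of-stationarity results

### 3.1 A barrier for axial samplers

**Theorem 1.** *There are an absolute constant $\kappa_0$, smooth potentials $V$ on $\mathbb R^N$ with*
$$\kappa_0^{-1}I\preceq\nabla^2V\preceq\kappa_0I,\qquad|\nabla^3V(x)[h,h]|\le\kappa_0N^{-1/2}|h|^2,$$
*and nonempty open sets $\mathcal I_N\subset\{V\le\kappa_0N\}$ with the following property. For each $\beta$ there is $c_\beta>0$ such that, for all large $N$, every axial sampler $\{x_n\}$ started in $\mathcal I_N$ satisfies*
$$\|\mathrm{Law}(x_n)-\Pi\|_{\rm TV}\ge1-\frac1N\qquad\text{for all } n\le c_\beta\sqrt{N/\log N}.$$

*Proof.* See Appendix A. □

No rule for choosing $(\gamma,\delta)$ can therefore extend the $N^{1/3}$ transient cost of aMALA to all smooth, well-conditioned targets and all cold starts. This holds even if the rule has complete knowledge of the target.

The mechanism is geometric. Suppose a move makes angles $\theta$ and $\theta'$ with the gradients at its two ends. Its acceptance essentially requires
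$$e^{V(y)/(N-2)}\sin\theta'\le e^{V(x)/(N-2)}\sin\theta .$$
We take the level sets of $V$ to be confocal ellipsoids. The change in this quantity along any straight line can then be computed exactly.

### 3.2 Acceptance probability with annealed noise

**Theorem 2.** *Fix $z$, and let $B^{-1}\le\sigma\le1$ and $K\ge100B^4$. Let $\mathcal K\subset\{|u|\le B\}$ be a convex set containing $0$, with $\phi(\mathcal K^c)\le1/K$. Suppose that on $2\mathcal K$,*
$$|\nabla f_z|\le\sigma,\qquad\|\nabla^2f_z\|_{\rm op}\le B,\qquad|g_z-\nabla f_z|\le B/K.$$
*Put $\varepsilon_0=300\,\sigma\sqrt{\log K}$. For every $u\in\mathcal K$, the probability of accepting a move, given $(z,u)$, is at least $1-\varepsilon_0$. Moreover,*
$$\Lambda_z(u,\cdot)\ge(1-\varepsilon_0)\,\nu_z(\cdot\mid\mathcal K),\qquad\|\Lambda_z(u,\cdot)-\phi\|_{\rm TV}\le\varepsilon_0 .$$

*Proof.* See Appendix B. □

The energy error itself need not be small, and $B$ may be any power of $N$. For MALA out of stationarity, the error has order $N\eta^4$, while its gradient has order $\sqrt N\eta^3$. Keeping the first bounded requires $\delta\lesssim N^{-1/2}$. Theorem 2 asks only for the second to be small, which is the stationary condition $\delta\lesssim N^{-1/3}$.

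In most iterations the candidate consists of two unadjusted moves, and $e^{f_z(u)-f_z(u')}$ is the product of their ordinary MH ratios. When this product is tiny, $u$ is highly atypical for a Gaussian vector. The likelihood ratio $M_z(u,v)$ detects this and is large enough to compensate.

### 3.3 Mixing from cold starts

#### 3.3.1 Langevin proposals

**Theorem 3.** *There is an absolute constant $A$ for which the following holds. Suppose Assumptions 1 and 2 are satisfied, and let $E\ge N$ and $0<\varepsilon<1/2$. Let $K$ be the smallest power of two exceeding $\{A\kappa(E+\Gamma)/\varepsilon\}^A$, and use (2) with*
$$\ell=\log K,\qquad R=A(\Gamma+\ell\sqrt E),\qquad\eta=(AR\sqrt\ell)^{-1/3}.$$
*Then $\|P^n(x_0,\cdot)-\Pi\|_{\rm TV}\le\varepsilon$ for every $x_0$ with $V(x_0)\le E$ and every $n\ge25\kappa\ell/\eta^2$. Reaching this accuracy takes*
$$\mathcal O\big(\kappa\,(E+\Gamma^2)^{1/3}\,\ell^3\big)$$
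*evaluations of $V$ and $\nabla V$.*

*Proof.* See Appendix C. □

Assumption 1 implies $\mathrm{Cov}(\Pi)\preceq\kappa I$, so that $\min V\le\int V\,d\Pi\le\frac N2\log(2\pi e\kappa)$. If $\Gamma=\mathcal O(\sqrt N)$, the cost is thus $\tilde{\mathcal O}(\kappa N^{1/3})$ from *every* point with $V-\min V=\mathcal O(N)$. Convexity is not required.

After a fixed dilation, this applies to the targets and starting points of Theorem 1. On those, annealed noise is polynomially faster than every axial sampler.

#### 3.3.2 Hamiltonian proposals

**Theorem 4.** *Let $\Psi_\eta$ have order $k\ge2$, and suppose Assumption 3 holds. There are $t,C>0$, depending only on $\alpha$, $L$ and the integrator, with the following property. Let $0<\varepsilon<1/2$ and $\varrho\ge C\log(N/\varepsilon)$, and take*
$$m=\lceil\varrho^3N^{1/(2k)}\rceil,\qquad\eta=t/m,\qquad K=2^{\lceil\varrho\rceil}.$$
*Then $\|P^n(x_0,\cdot)-\Pi\|_{\rm TV}\le\varepsilon$ whenever $\|x_0\|\le\varrho$ and $n\ge\lceil\varrho\rceil^2$. Reaching this accuracy takes $\mathcal O(\varrho^6N^{1/(2k)})$ evaluations of $V$ and $\nabla V$.*

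*Proof.* See Appendix D. □

With leapfrog, the cost is $\tilde{\mathcal O}(N^{1/4})$ from the mode and from every point whose coordinates are polylogarithmic in $N$. The same kernel is used from the first iteration onwards.

## 4 Examples

### 4.1 Product and regression targets

Let $V$ be a quadratic function plus $\sum_i\psi_i(\langle a_i,x\rangle)$, with $|\psi_i'''|\le L$. Suppose the matrix with rows $a_i$ has operator norm at most one. Then
$$|\nabla^3V(x)[h,h]|\le L\Big(\sum_i\langle a_i,h\rangle^4\Big)^{1/2}.$$
The right side is the square of a seminorm, and $\Gamma\le L(3\sum_i|a_i|^4)^{1/2}\le L\sqrt{3N}$. Assumption 2 thus covers product targets in any orthonormal basis, as well as logistic regression posteriors with Gaussian priors.

### 4.2 Lattice fields

Index the coordinates by a box in $\mathbb Z^d$, with $d$ fixed, and place the mode at $0$. Let $V$ be a sum of finite-range interactions, one per site, with bounded derivatives of orders $2$ to $k+3$. Suppose that $\nabla^2V\succeq2\alpha I$.

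Following the weighting argument of Combes and Thomas (1973), let $D_i=\mathrm{diag}(e^{-\tau|i-j|})_j$ and $\|h\|=\max_i|D_ih|$. This norm is equivalent to $\|\cdot\|_\infty$, uniformly in $N$. For small fixed $\tau$, the Schur test gives $\|D_i\nabla^2VD_i^{-1}-\nabla^2V\|_{\rm op}\le\alpha$. Assumption 3 follows for a sufficiently large $L$ independent of $N$.

## 5 Discussion

The transient penalty cannot be tuned away within the axial class, but it is not a consequence of reversibility. Adding a rarely used component to the proposal restores the stationary step size, up to logarithms.

Theorem 1 concerns worst-case starting points, and does not exclude faster convergence from a special point such as the mode. Theorem 4 needs locality, and we have not proved its conclusion under Assumptions 1 and 2 alone. Our upper bounds concern a single reversible chain; they do not improve the general oracle complexity of log-concave sampling. The constants and logarithmic factors are not optimized, and we report no numerical experiments.

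## References

Allassonnière, S. and E. Kuhn (2015). Convergent stochastic Expectation Maximization algorithm with efficient sampling in high dimension. *Comput. Statist. Data Anal. 91*.

Altschuler, J. M. and S. Chewi (2024). Faster high-accuracy log-concave sampling via algorithmic warm starts. *J. ACM 71*(3).

arXiv:2612.35381 (2026). The dimension-free query complexity of exact Gaussian tilting.

Bédard, M. (2024). Non-stationary phase of the MALA algorithm with annealed proposals. Preprint.

Beskos, A., N. Pillai, G. Roberts, J. M. Sanz-Serna, and A. Stuart (2013). Optimal tuning of the hybrid Monte Carlo algorithm. *Bernoulli 19*.

Boisvert-Beaudry, G. and M. Bédard (2022). MALA with annealed proposals. *Stat. Comput. 32*(1), 5.

Bou-Rabee, N. (2026). Persistence pays. arXiv:2610.35781.

Bou-Rabee, N. and A. Eberle (2023). Mixing time guarantees for unadjusted Hamiltonian Monte Carlo. *Bernoulli 29*.

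Bou-Rabee, N. and S. Oberdörster (2024). Mixing of Metropolis-adjusted Markov chains via couplings: the high acceptance regime. *Electron. J. Probab. 29*.

Chen, F., S. Chewi, C. Daskalakis, and A. Rakhlin (2026). High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.

Chen, Y., S. Chewi, A. Salim, and A. Wibisono (2022). Improved analysis for a proximal algorithm for sampling. *COLT*.

Chen, Y., K. Gatmiry, and M. Jiang (2023). When does Metropolized Hamiltonian Monte Carlo provably outperform Metropolis-adjusted Langevin algorithm? arXiv:2304.04724.

Christensen, O. F., G. O. Roberts, and J. S. Rosenthal (2005). Scaling limits for the transient phase of local Metropolis–Hastings algorithms. *J. R. Stat. Soc. B 67*.

Combes, J. M. and L. Thomas (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys. 34*.

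Fan, J., B. Yuan, and Y. Chen (2023). Improved dimension dependence of a proximal algorithm for sampling. *COLT*.

Kuntz, J., M. Ottobre, and A. M. Stuart (2018). Non-stationary phase of the MALA algorithm. *Stoch. PDE: Anal. Comput. 6*.

Lee, Y. T., R. Shen, and K. Tian (2021a). Lower bounds on Metropolized sampling methods for well-conditioned distributions. *NeurIPS*.

Lee, Y. T., R. Shen, and K. Tian (2021b). Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.

Mangoubi, O. and N. K. Vishnoi (2018). Dimensionally tight bounds for second-order Hamiltonian Monte Carlo. *NeurIPS*.

Maurey, B. (1991). Some deviation inequalities. *Geom. Funct. Anal. 1*.

Moser, J. (1980). Geometry of quadrics and spectral theory. In *The Chern Symposium 1979*. Springer.

Oberdörster, S. (2026). High-probability uniform mixing via Dobrushin contraction and accelerated Hamiltonian Monte Carlo. arXiv:2611.21305.

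Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Lecture Notes in Math. 1206*. Springer.

Roberts, G. O. and J. S. Rosenthal (1998). Optimal scaling of discrete approximations to Langevin diffusions. *J. R. Stat. Soc. B 60*.

Yoshida, H. (1990). Construction of higher order symplectic integrators. *Phys. Lett. A 150*.

Yuan, B., W. Guo, and Y. Chen (2026). Reflected proximal dynamics for accelerated high-accuracy log-concave sampling and beyond. arXiv:2610.16248.

Zhang, M. S., J. M. Altschuler, and S. Chewi (2026). Algorithmic warm starts for Hamiltonian Monte Carlo. arXiv:2603.22741.

## Appendix A. Proof of Theorem 1

Here $c,C$ denote positive absolute constants, and $N$ is large depending on $\beta$.

### A.1 The target

Write $X=x/\sqrt N=(t,r)\in\mathbb R\times\mathbb R^{N-1}$, and let $d_\pm=|X\pm(1,0)|$. Define spheroidal coordinates by $a-b=|X|^2-1$ and $a+b=d_+d_-$. Then
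$$|r|^2=ab,\qquad t^2=(1+a)(1-b),\qquad a\ge0,\qquad 0\le b\le1 .$$
For the bilinear forms $Q_\lambda(X,X')=tt'/(1+\lambda)+\langle r,r'\rangle/\lambda$, expansion gives
$$1-Q_\lambda(X,X)=\frac{(\lambda-a)(\lambda+b)}{\lambda(1+\lambda)}.\tag{6}$$
Where $a>0$ and $0<b<1$, the level sets of $a$ and $b$ have the orthogonal normals
$$\Big(\frac t{1+a},\frac ra\Big)\quad\text{and}\quad\Big(\frac t{1-b},-\frac rb\Big),\quad\text{of squared lengths}\quad\frac{a+b}{a(1+a)}\quad\text{and}\quad\frac{a+b}{b(1-b)}.\tag{7}$$
The formulas for the first normal also hold when $b=1$.

We have $a=\frac12(|X|^2-1+d_+d_-)$. With $n_\pm=\nabla d_\pm$, convexity of $d_\pm$ gives
$$\nabla^2a\succeq I+\tfrac12(n_+n_-^\top+n_-n_+^\top)\succeq\tfrac12(1+\langle n_+,n_-\rangle)I=\frac a{a+b}I .$$
On $\{a\ge1/20\}$, the distances $d_\pm$ are comparable and bounded below. The second and third derivatives of $a$ are therefore bounded there as multilinear forms, uniformly in $N$.

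Let $W_0=1/20+|X|^2/100$. Choose a smooth convex $\chi$ with $\chi(s)=\max(s,0)$ for $|s|\ge1/40$, and set
$$W=W_0+\chi(a/2-W_0),\qquad V(x)=(N-2)W(x/\sqrt N)+\text{const}.$$
Since $|X|^2\le1+a$, we have $W=W_0$ on $\{a\le1/20\}$ and $W=a/2$ on $\{a\ge1/5\}$. Also $W\ge\max(a/2,W_0)$ everywhere, and
$$\nabla^2W\succeq(1-\chi')\nabla^2W_0+\tfrac12\chi'\nabla^2a .$$
The derivative bounds in the theorem follow. The normalizing constant in $V$ is at most $CN$, because $W\ge W_0$.

Put $\Phi(a)=\frac12(a-1-\log a)\ge0$ and $F=W-\log|r|-\frac12$. Then $F\ge\Phi(a)-\frac12\log b$, with equality when $a\ge1/5$. Define
$$\mathcal I_N=\{|a-1|<N^{-1/4},\ 0.7<b<0.75\},\qquad\mathcal D=\{|a-1|\le\tfrac12,\ \tfrac23\le b\le\tfrac45\}.$$
On $\mathcal D$ we have $0.1\le F\le0.3$. Under $\Pi$, the pair $(t,|r|)$ has density proportional to $e^{-(N-2)F}$, and $F$ vanishes at $(0,1)$. Hence $\Pi(\mathcal D)\le Ce^{-cN}$.

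### A.2 Constraints on accepted moves

Let $\epsilon^2=(20+2\beta)(\log N)/N$. Consider a candidate $X'=X+Lv$ from $X\in\mathcal D$, where $L>0$ and $v=(v_1,v_\perp)$ is a unit vector. Primes denote quantities at $X'$.

Let $\theta,\theta'$ be the angles between $v$ and $\nabla W$ at the two ends. Let $\mathsf m$ be the unit normal to the level set of $b$ at $X$. Call the move *regular* if
$$\langle v,\mathsf m\rangle^2\le\tfrac12\epsilon^2\sin^2\theta\qquad\text{and}\qquad S:=W(X')-W(X)+\log\frac{\sin\theta'}{\sin\theta}\le\epsilon^2(1+L).$$

The first condition says that $\langle\omega,\mathsf m\rangle^2\le\epsilon^2/2$. It fails with probability at most $2e^{-(N-1)\epsilon^2/4}\le N^{-2}$.

For the second, note that $q(x,y)=k_x(s,\rho)/(|\mathbb S^{N-2}|\rho^{N-2})$, with $\rho=\sqrt NL\sin\theta$. Bound the acceptance probability by the MH ratio. The sub-density of accepted moves in $(s,\rho)$, given $\omega$, is then at most $N^\beta e^{-(N-2)S}$. A move violating the second condition is thus made with probability at most
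$$\pi N^{\beta+1}\int_0^\infty e^{-(N-2)\epsilon^2(1+L)}L\,dL\le N^{-2}.$$
Both estimates hold conditionally on the past and on the selected kernel. Sections A.3 and A.4 are deterministic statements about a regular move.

### A.3 An identity along straight lines

The quantity $\Omega^2=|r|^2|v_\perp|^2-\langle r,v_\perp\rangle^2$ is constant along the line. The component of $v$ orthogonal to the plane spanned by $(1,0)$ and $(0,r)$ has length $\Omega/|r|$. This plane contains $\nabla W$ and $\mathsf m$. Therefore
$$\sin^2\theta=\frac{\Omega^2}{|r|^2}+\langle v,\mathsf m\rangle^2,\qquad\langle v,\mathsf m\rangle^2\le\epsilon^2\frac{\Omega^2}{|r|^2},\qquad\sin\theta'\ge\frac\Omega{|r'|}.\tag{8}$$
In particular, $\Omega>0$ and $S\ge F(X')-F(X)-\epsilon^2/2$.

It follows that $\Phi(a')\le0.3+\epsilon^2(2+L)$, where $L\le2+\sqrt{1+a'}$. Both $\Phi(1/5)$ and $\Phi(3)$ exceed $0.4$, so for large $N$,
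$$1/5<a'<3,\qquad L\le4,\qquad S\le5\epsilon^2 .$$

We now use the classical Jacobi–Chasles invariant of a line (see Moser, 1980):
$$\mathcal P(\lambda)=\lambda^2(1+\lambda)\big[Q_\lambda(v,v)\{1-Q_\lambda(X,X)\}+Q_\lambda(X,v)^2\big].$$
It is unchanged when $X$ is replaced by $X+Lv$. Expanding,
$$\mathcal P(\lambda)=\lambda^2v_1^2+\lambda(1+\lambda)|v_\perp|^2-\lambda|tv_\perp-v_1r|^2-(1+\lambda)\Omega^2 .$$
Hence $\mathcal P(\lambda)=(\lambda-a_*)(\lambda+b_*)$, with $a_*,b_*>0$ and $a_*b_*=\Omega^2$. Evaluating at $\lambda=a$ and $\lambda=-b$, and using (6) and (7), gives
$$\cos^2\theta=\frac{(a-a_*)(a+b_*)}{a(a+b)},\qquad\langle v,\mathsf m\rangle^2=\frac{(b-b_*)(b+a_*)}{b(a+b)}.\tag{9}$$
The corresponding formulas hold at $X'$. Thus $a,a'\ge a_*$ and $b,b'\ge b_*$; the case $b'=1$ is immediate from $b_*\le b$.

The first formula in (9) rearranges to
$$a\sin^2\theta=a_*(1+\zeta),\qquad\zeta=\frac{(a-a_*)(b-b_*)}{a_*(a+b)}\ge0 .$$
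Using this at both ends yields the exact identity
$$S=\Phi(a')-\Phi(a)+\tfrac12\log\frac{1+\zeta'}{1+\zeta}.$$
By (8) and (9),
$$\epsilon^2\ge\frac{a(b+a_*)}{a_*(a+b)}\cdot\frac{b-b_*}{b_*}\ge\max(\zeta,\ b-b_*).$$
We conclude that
$$\Phi(a')-\Phi(a)+\tfrac12\log(1+\zeta')\le6\epsilon^2,\qquad b'-b\ge-\epsilon^2.\tag{10}$$

### A.4 Progress in one move

Apply (6) at $X'$ with $\lambda=-b$:
$$\frac{(a'+b)(b'-b)}{b(1-b)}=-2LQ_{-b}(X,v)-L^2Q_{-b}(v,v).$$
Regularity gives $|Q_{-b}(X,v)|\le C\epsilon$. For $h\perp\mathsf m$, Cauchy–Schwarz and (7) give
$$\frac{h_1^2}{1-b}\le\frac a{1+a}\frac{|h_\perp|^2}b,$$
so that $-Q_{-b}(h,h)\ge c|h|^2$. Since $v$ is within $\epsilon$ of $\mathsf m^\perp$, we have $c\le-Q_{-b}(v,v)\le C$. Consequently,
$$cL^2-C\epsilon^2\le b'-b\le C(L^2+\epsilon^2).\tag{11}$$

Next apply (6) at $X$ with $\lambda=a'$:
$$\frac{(a'-a)(a'+b)}{a'(1+a')}=2LQ_{a'}(X',v)-L^2Q_{a'}(v,v).$$
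Since $Q_{a'}(v,v)\ge1/4$, division by the coefficient of $a'-a$ gives
$$cL^2\le CL|\cos\theta'|+(a-a').$$
By (9), (11) and $b\ge b_*$,
$$L^2\cos^2\theta'\le C(b'-b_*+\epsilon^2)(a'-a_*)\le C(\zeta'+\epsilon^2).$$
Combining these estimates with the upper bound in (11), we obtain a fixed absolute constant $C_1$ such that
$$b'-b\le C(\sqrt{\zeta'}+\epsilon)+C_1(a-a').\tag{12}$$

### A.5 Conclusion

Let $n\le c_0/\epsilon$, with $c_0\le1$, and stop the sampler at its first exit from $\mathcal D$. With probability at least $1-2n/N^2$, all accepted moves up to time $n$ are regular.

On this event, sum (10) over the accepted moves up to any time $j\le n$:
$$\Phi(a_j)+\tfrac12\sum\log(1+\zeta')\le\Phi(a_0)+6n\epsilon^2\le7\epsilon .$$
Thus $|a_j-1|\le C\sqrt\epsilon$ and $\sum\zeta'\le C\epsilon$. By Cauchy–Schwarz, $\sum\sqrt{\zeta'}\le C\sqrt{c_0}$. The last term of (12) telescopes, so
$$-\epsilon\le b_j-b_0\le C(\sqrt{c_0}+\sqrt\epsilon).$$
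For a small absolute $c_0$ and large $N$, these bounds rule out an exit from $\mathcal D$. Therefore
$$\mathbb P(x_n\in\mathcal D)-\Pi(\mathcal D)\ge1-2n/N^2-Ce^{-cN}\ge1-1/N.\qquad\square$$

## Appendix B. Proof of Theorem 2

We omit the subscript $z$ and put $\tau=60\sigma\sqrt{\log K}$. We first show that
$$M(u,v)\ge(1-1/K)\,e^{f(v)-f(u)-\tau}\qquad\text{for all }u,v\in\mathcal K.\tag{13}$$
This is immediate if $D:=f(v)-f(u)\le\tau$, so suppose that $D>\tau$.

The arc $u\cos\theta+v\sin\theta$, $0\le\theta\le\pi/2$, lies in $2\mathcal K$. The second derivative of $f$ along it is at most $6B^3$ in absolute value. By (4), the first derivative is at least $2D/\pi$ somewhere in $[\theta_J,\theta_{J+1}]$. Hence
$$\langle g(u_J),v_J\rangle\ge\frac{2D}\pi-\frac{3\pi B^3+2B^2}K\ge\frac{2D}\pi-\sigma .$$
Since $|g(u_J)|\le2\sigma$ and $D/\sigma\ge60\sqrt{\log K}\ge128$, we get $\langle e(u_J),v_J\rangle\ge D/(4\sigma)$. Therefore
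$$\tfrac14\langle e(u_J),v_J\rangle^2\ge\frac{D^2}{64\sigma^2}\ge D+3\log K .$$
This gives $M(u,v)\ge e^D$ and proves (13).

Extend $f|_{\mathcal K}$ to a $\sigma$-Lipschitz function on $\mathbb R^N$, and let $\bar f$ be its Gaussian mean. By Gaussian concentration, the set $\mathcal G=\{v\in\mathcal K:|f(v)-\bar f|\le\tau\}$ satisfies $\phi(\mathcal G)\ge1-2/K$.

Define $w(u,v)=e^{\bar f-f(u)}/M(u,v)$. By (13),
$$w\le e^{2\tau}/(1-1/K)\quad\text{on }\mathcal K\times\mathcal G.$$
Given $u\in\mathcal K$, the accepted values of $u'$ have sub-density
$$e^{\bar f-f(u')}\phi(u')\iint\min\Big\{\frac1{w(u,v)},\frac1{w(u',v')}\Big\}\phi(dv)\phi(dv').$$
Restrict the integral to $v,v'\in\mathcal G$ and use $1/K\le\sigma/100$. The sub-density is then at least
$$e^{-3\tau}e^{\bar f-f}\phi\,\mathbf 1_{\mathcal K}\ \ge\ e^{-4\tau}\phi\,\mathbf 1_{\mathcal G}.$$
The left side is a multiple of $\nu_z(\cdot\mid\mathcal K)$, and the right side is bounded by $\phi$. Both have mass at least $e^{-5\tau}\ge1-\varepsilon_0$. All three conclusions follow. □

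## Appendix C. Proof of Theorem 3

We use three known inequalities.

* **Pisier (1986).** For $f\in C^1$ that is $\phi$-integrable,
$$\mathbb E_\phi e^{s(f-\mathbb E_\phi f)}\le\mathbb E_\phi e^{\pi^2s^2|\nabla f|^2/8}.$$
* **Maurey (1991).** For a Borel set $\mathcal A$,
$$\mathbb E_\phi e^{\mathrm{dist}(\cdot,\mathcal A)^2/4}\le1/\phi(\mathcal A).$$
* **Chen et al. (2022), forward step of the log-Sobolev analysis.** If $\nu$ satisfies the inequality in Assumption 1 with constant $\kappa'$, then
$$\mathrm{KL}\big(\mu*\mathcal N(0,sI)\,\|\,\nu*\mathcal N(0,sI)\big)\le\frac{\mathrm{KL}(\mu\|\nu)}{1+s/\kappa'}.$$

Let $Z=A\kappa(E+\Gamma)/\varepsilon$. The quantities $\ell$, $R$ and $1/\eta$ are bounded by fixed powers of $Z$, whereas $K\ge Z^A$. We take $A$ large throughout.

### C.1 The energy error

Let $\mathcal A=\{h:\|h\|_*^2\le4\Gamma,\ |h|^2\le4N\}$. This set is symmetric and convex, and $\phi(\mathcal A)\ge1/2$. Put
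$$\mathsf d=\mathrm{dist}(\cdot,\mathcal A),\qquad\mathcal K=\{\mathsf d\le4\eta R\},\qquad\sigma=42\eta^3R=\frac{42}{A\sqrt\ell}.$$
Since $\eta^2R^2\ge A^{2/3}\ell$, Maurey's inequality gives $\phi(\mathsf d>\eta R)\le K^{-3}$.

If $|\nabla V(x)|\le R$ and $\mathsf d(p)\le\eta R$, then $|p|\le3R$, and (2) gives
$$|\nabla V(z)|\le5R,\qquad u\in\mathcal K.\tag{14}$$

Fix any $z$ with $|\nabla V(z)|\le5R$. For arbitrary $u$, let $(y,p')=T(z,u)$. Formula (3) reads
$$\nabla f_z(u)=\tfrac\eta2\{\nabla V(y)-\nabla V(z)+\eta\nabla^2V(y)p'\},\qquad z=y+\eta p'-\tfrac{\eta^2}2\nabla V(y).$$
For any $h$, compare $\nabla V(z)$ with $\nabla V(y-\eta h)$ and expand the latter about $y$. This gives
$$|\nabla f_z(u)|\le\tfrac{\eta^3}4\|h\|_*^2+\eta^2|p'+h|+\tfrac{\eta^3}4|\nabla V(y)|.$$
By (2),
$$|p'+h|\le|u-h|+\tfrac\eta2(|\nabla V(z)|+|\nabla V(y)|),\qquad|\nabla V(y)|\le\tfrac32|\nabla V(z)|+\eta|u|.$$
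Substitution yields
$$|\nabla f_z(u)|\le\eta^3(\|h\|_*^2+|h|+10R)+2\eta^2|u-h|.\tag{15}$$
Choosing $h\in2\mathcal A$ shows that $|\nabla f_z|\le\sigma$ on $2\mathcal K$.

Testing the seminorm against a supporting linear functional gives $\|h\|_*^2\le\Gamma|h|^2$. On $2\mathcal K$ we have $|u|,|p'|\le CR$, and hence
$$\|\nabla^2f_z\|_{\rm op}\le C(1+\Gamma|p'|)\le CR^2,\qquad|g_z-\nabla f_z|\le\Gamma|p'|^2/K\le CR^3/K .$$
Theorem 2 therefore applies with $B=CR^3$ and $\varepsilon_0\le1/4$.

Choosing $h\in\mathcal A$ in (15) gives the global bound $|\nabla f_z|\le\sigma+2\eta^2\mathsf d$. The inequalities of Pisier and Maurey imply
$$\mathbb E_\phi e^{-2(f_z-\mathbb E_\phi f_z)}\le\mathbb E_\phi e^{1+\mathsf d^2/4}\le6 .$$
By Jensen's inequality for the normalizing constant and Cauchy–Schwarz,
$$\nu_z(\mathcal K^c)\le\sqrt{6K^{-3}}\le1/K.\tag{16}$$

### C.2 Comparison with a Gibbs sampler

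Let $G$ be the kernel that draws $z\sim U(x,\cdot)$ and $u'\sim\nu_z$, and returns $Y(z,u')$. It preserves $\Pi$, as in Lemma 1.

The kernel $U$ applies a 2-Lipschitz map and then adds $\mathcal N(0,\eta^2I)$ noise. The image of $\Pi$ under that map has log-Sobolev constant at most $4\kappa$. Data processing and the third inequality above give
$$\mathrm{KL}(\mu G\|\Pi)\le\mathrm{KL}(\mu U\|\Pi U)\le\frac{\mathrm{KL}(\mu\|\Pi)}{1+\eta^2/(4\kappa)}.$$

When $|\nabla V(z)|\le5R$, restrict $\Lambda_z$ to $\mathcal K$ by rejecting moves that leave it. By Lemma 1 and Theorem 2, the restricted kernel equals
$$\tfrac12\nu_z(\cdot\mid\mathcal K)+\tfrac12S_z$$
for a Markov kernel $S_z$ preserving $\nu_z(\cdot\mid\mathcal K)$. Extend $S_z$ by the identity outside $\mathcal K$, and let it be the identity for all other $z$. It then preserves $\nu_z$.

Define $\tilde P$ by using $\frac12\nu_z+\frac12S_z$ in place of $\Lambda_z$. This is an equal mixture of $G$ and another $\Pi$-invariant kernel. By convexity of relative entropy,
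$$\mathrm{KL}(\mu\tilde P\|\Pi)\le\Big(1-\frac{\eta^2}{10\kappa}\Big)\mathrm{KL}(\mu\|\Pi).\tag{17}$$
The proposed noise $u'$ falls outside $\mathcal K$ with probability at most $K^{-3}+K^{-1}$. Together with (14) and (16), this shows that
$$\|P(x,\cdot)-\tilde P(x,\cdot)\|_{\rm TV}\le2/K\qquad\text{if }|\nabla V(x)|\le R.\tag{18}$$

We also need a standard tail bound for the gradient. Integrating the exponential form of $V(x-h)\le V(x)-\langle h,\nabla V(x)\rangle+|h|^2/2$ gives $\mathbb E_\Pi e^{\langle h,\nabla V\rangle}\le e^{|h|^2/2}$. Averaging over $h\sim\mathcal N(0,I/2)$ gives $\mathbb E_\Pi e^{|\nabla V|^2/4}\le2^{N/2}$.

Now suppose that $\mu\le e^{2E\ell}\Pi$. Every $\mu\tilde P^i$ obeys the same bound, so
$$\mu\tilde P^i(|\nabla V|>R)\le e^{2E\ell}2^{N/2}e^{-R^2/4}\le1/K .$$
Telescope (18), and apply Pinsker's inequality to (17). For $j=\lceil20\kappa\ell/\eta^2\rceil$, we obtain
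$$\|\mu P^j-\Pi\|_{\rm TV}\le\frac{3j+\sqrt{E\ell}}K\le\frac\varepsilon2.\tag{19}$$

### C.3 A deterministic starting point

Let $V(x_0)\le E$. Smoothness gives
$$1=\int e^{-V}\ge(2\pi)^{N/2}e^{-V(x_0)+|\nabla V(x_0)|^2/2},$$
so $|\nabla V(x_0)|\le R$. By (14) and Theorem 2, each iteration from $x_0$ accepts with probability at least $1/2$. Let $\mu$ be the law of the first accepted state. We claim that $\mu\le e^{2E\ell}\Pi$.

With $(z,u)=T(x_0,p)$ and $(y,p')=T(z,u')$, the definition of $f_z$ gives
$$\phi(p)\phi(u')e^{f_z(u)-f_z(u')}=e^{V(x_0)-V(y)}\phi(u)\phi(p').$$
Moreover, $M_z(u,v)\le e^{(|u|^2+|v|^2)/4}$, so $\phi(u)\int M_z(u,v)\phi(dv)\le1$. Bound (5) by its ratio and integrate out $v,v'$. The accepted pairs $(p,u')$ then have sub-density at most $e^{V(x_0)-V(y)}\phi(p')$.

The change of variables $(p,u')\mapsto(z,y)$ has Jacobian $\eta^{2N}$. At fixed $y$, we have $dz=\eta^Ndp'$. Thus
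$$\mu\le2\eta^{-N}e^E\,\Pi\le e^{2E\ell}\,\Pi,$$
as claimed.

The first acceptance occurs within $\lceil2\ell\rceil$ iterations except with probability at most $1/K\le\varepsilon/2$. Its time is independent of the accepted state. Since total variation distance to $\Pi$ is nonincreasing, (19) proves the mixing bound. Finally, $\eta^{-2}\le C(E+\Gamma^2)^{1/3}\ell$, and each iteration costs $\mathcal O(\ell)$ evaluations. □

## Appendix D. Proof of Theorem 4

Constants here depend only on $\alpha$, $L$ and the integrator. We use the norm of Assumption 3, its maximum over position and momentum, and the induced operator norms. The ratio $\varrho/\log(N/\varepsilon)$ is taken sufficiently large.

### D.1 Integration error and acceptance

Let $T_0$ be the exact Hamiltonian flow over a time $t\le1/2$, followed by momentum reversal. Let $Y_0$ be its position component.

Each substep of $\Psi_\eta$ fixes the origin, has derivative $I+\mathcal O(\eta)$, and has second derivative $\mathcal O(\eta)$. Hence $T(0)=0$ and $\|DT\|+\|D^2T\|\le C$.

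The Taylor expansions in $\eta$ of $\Psi_\eta(w)$ and of the exact flow agree to order $k$, as do those of their derivatives in $w$. Their $(k+1)$th derivatives in $\eta$ are bounded by $C(1+\|w\|)^{k+1}$. Indeed, each differentiation in $\eta$ introduces at most one factor that is a momentum or a gradient, and all higher derivatives of $V$ that occur are bounded. Summing the local errors with Gronwall's inequality gives
$$\|T(w)-T_0(w)\|+\|DT(w)-DT_0(w)\|\le C\eta^k(1+\|w\|)^{k+1}.\tag{20}$$

Let $\mathcal B=\{\|x\|\le\varrho\}$ and $\mathcal K=\{\|u\|\le C_0\varrho\}$, where $C_0\ge1$ bounds $\|DT\|$. For $z\in\mathcal B$ and $u\in2\mathcal K$, put $w'=T(z,u)$ and $(z_0,u_0)=T_0(w')$. The exact flow transports its own vector field, so $DY_0(w')[\mathsf J\nabla H(w')]=-u_0$. Formula (3) becomes
$$\nabla f_z(u)=-(u-u_0)-(DY-DY_0)(w')[\mathsf J\nabla H(w')].$$
Since $\|w'\|\le C\varrho$, (20) gives
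$$|\nabla f_z(u)|\le C\sqrt N\eta^k\varrho^{k+2}\le C\varrho^{-2}.$$
The bounds on $DT$ and $D^2T$ verify the other derivative hypotheses of Theorem 2, with $B$ a fixed power of $N\varrho$. Also, for every fixed $c>0$,
$$\phi(\|p\|\ge c\varrho)\le2Ne^{-c^2\varrho^2/(2L^2)}\le1/K.\tag{21}$$
Theorem 2 thus applies to every $z\in\mathcal B$, with $\varepsilon_0\le C\varrho^{-3/2}$.

### D.2 Contraction

The variational equations along the exact trajectory $(x_s)$ give
$$D_xY_0=I-\int_0^t(t-s)\nabla^2V(x_s)\,ds+\mathcal O(t^4),\qquad D_pY_0=tI+\mathcal O(t^3).$$
Fix $t$ small and put $c=\alpha t^2/8$. By Assumption 3, $\|D_xY_0\|\le1-2c$ and $\|D_pY_0-tI\|\le t/4$ everywhere. By (20), for $\|x\|,\|p\|\le\varrho$,
$$\|D_xY\|\le1-c,\qquad\|D_pY-tI\|\le t/2,\qquad\|Y(x,p)\|\le(1-c)\|x\|+\|p\|.\tag{22}$$
Noises of norm at most $c\varrho$ therefore keep the position in $\mathcal B$. With (21) and Theorem 2, this yields
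$$P(x,\mathcal B^c)\le3/K,\qquad\|P(x,\cdot)-U^2(x,\cdot)\|_{\rm TV}\le C\varrho^{-3/2}\qquad(x\in\mathcal B).\tag{23}$$

The chain $x\mapsto Y_0(x,p)$ preserves $\Pi$ and satisfies the last inequality of (22) globally. Under $\Pi$, the variable $c\|x\|$ is therefore stochastically dominated by $\sum_{j\ge0}c(1-c)^j\|p_j\|$, with independent $p_j\sim\phi$. Jensen's inequality gives
$$\Pi(\mathcal B^c)\le e^{-c\varrho}\,\mathbb E_\phi e^{\|p\|}\le CNe^{-c\varrho}.\tag{24}$$

### D.3 Coupling

We use a one-shot coupling, as in Bou-Rabee and Eberle (2023), followed by the epoch argument of Bou-Rabee and Oberdörster (2024).

Let $x,\tilde x\in\mathcal B$, with $\Delta=\|x-\tilde x\|$ small. For $\|p\|<c\varrho$, (22) shows that
$$\tilde p\mapsto\tilde p-\{Y(\tilde x,\tilde p)-Y(x,p)\}/t$$
is a contraction of the ball of radius $2\Delta/t$ about $p$. Its fixed point $\Theta(p)$ satisfies $Y(\tilde x,\Theta(p))=Y(x,p)$.

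The map $\Theta$ is injective because $Y(x,\cdot)$ is. Implicit differentiation gives $\|D\Theta-I\|\le C\Delta$. Consequently,
$$\phi(\Theta(p))\,|\det D\Theta(p)|\ge(1-CN\varrho\Delta)\,\phi(p).$$
A change of variables then gives
$$\|U(x,\cdot)-U(\tilde x,\cdot)\|_{\rm TV}\le CN\varrho\Delta+1/K.\tag{25}$$

Put $n_0=\lceil\varrho\rceil$. From any two points of $\mathcal B$, run $2n_0-1$ unadjusted steps with common noises. Except with probability $2n_0/K$, both copies stay in $\mathcal B$ and end at distance at most $2\varrho(1-c)^{2n_0-1}$. Apply (25) to one further step, and then use (23). For $x,\tilde x\in\mathcal B$, this gives
$$\|P^{n_0}(x,\cdot)-P^{n_0}(\tilde x,\cdot)\|_{\rm TV}\le C\big(\varrho^{-1/2}+N\varrho^2e^{-c\varrho}+\varrho/K\big)\le\tfrac12 .$$

Finally, start one copy of $P$ at $x_0$ and another from $\Pi$. Couple them maximally over $n_0$ epochs of length $n_0$. By (23) and (24),
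$$\|P^{n_0^2}(x_0,\cdot)-\Pi\|_{\rm TV}\le2^{-n_0}+6n_0^2/K+CNe^{-c\varrho}\le\varepsilon .$$
Each iteration costs $\mathcal O(m\varrho)$ evaluations, for a total of $\mathcal O(\varrho^6N^{1/(2k)})$. □
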